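# One State per Output: A Sharp Order Threshold for Continuous Time-Invariant Feedback Optimization under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements, feedback optimization can enforce output constraints without dual variables. We determine what remains of this property under arbitrarily small zero-mean noise whose law is unknown and may be correlated across sensors. Consider a plant with $n$ outputs and any continuous time-invariant controller with a compact convex state space in $\mathbb R^N$, $N<n$. If the controller respects the output limits at its noise-free equilibria, then under some coin-flip noise of amplitude $\sigma$ it has an equilibrium at which $n-N$ outputs stay a full $\sigma$ inside their limits. Hence, when the optimal output can be a vertex of the constraint set, $n$ states are necessary for arbitrary accuracy from all initial states. If the linearized constraints are strictly feasible, $n$ states in addition to the inputs suffice, even for non-convex problems. For a linear single-input plant, the minimax error is exactly $\sigma/2$ for every order from $1$ to $n-1$, and zero for order $n$.

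## I. Introduction

Feedback optimization drives a plant to an optimal steady state by running an optimization algorithm on its measurements [2]. Output constraints are traditionally handled by saddle-point controllers, which carry one dual variable per constraint [3]–[5]. Häberle, Hauswirth, Ortmann, Bolognani and Dörfler [1] proposed instead to project each gradient step onto the constraints, linearized at the measured output. The only state of their controller is the plant input. They concluded that constraints can be met with zero asymptotic error without integrating a dual variable. Safe gradient flows [6] share this feature.

That conclusion concerns exact measurements. A dual variable also averages noise, while a projection rectifies it. Filtering every output removes the resulting bias, but brings back one state per output. This seems wasteful when there are many sensors and few actuators. With one input, for example, only one constraint is typically active at the optimum. One might therefore expect a few well-chosen nonlinear states to recover most of the accuracy.

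In this paper, we show that they cannot. We consider all continuous time-invariant controllers with a compact convex state space, and take the worst case over initial states and bounded zero-mean noise laws. In this setting, a controller with $N$ states that respects the limits can be guaranteed to operate at most $N$ outputs closer to their limits than the noise amplitude. On a linear single-input benchmark with $n$ outputs, $n-1$ states are exactly as inaccurate as one, whereas $n$ states give arbitrary accuracy. The lower bound requires no smoothness, stability or small gain. We complement it with a filtered version of the controller of [1] for non-convex problems, and with two lower bounds that address time-varying controllers and known Gaussian noise.

The result is an internal model principle for inequality constraints. The classical principle [7] and its version for feedback optimization [8] concern regulation to an equality, and [9] reduces the number of integrators in that setting. Dimension bounds of a related kind are known for decentralized mechanisms [10] and for eliciting statistical properties exactly [11], [12]. The latter use the fact that mixing two distributions preserves a moment equation, an idea we borrow. Bounds in bits for detecting a biased coordinate appear in [13]. We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [14], in a parametrized form of the kind studied in [15]. The filter in our upper bound follows stochastic compositional optimization [16], [17]. Our contribution lies in the lower bounds and their sharpness.

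Section II collects the topological tools. Section III states the main results, and Section IV proves them. Section V solves the benchmark. Section VI treats other controllers and noise models, and Section VII lists open questions. The appendix relates the required states to dual variables.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\nabla h$ for the Jacobian of $h$, and $P_{\mathcal Z}$ for the projection onto a closed convex set $\mathcal Z$. The unit sphere $S^N\subset\mathbb R^{N+1}$ has coordinates $x=(x_0,\dots,x_N)$.

We rely on the homotopy invariance of intersection numbers modulo 2.

**Theorem 1** [18, Ch. 5]. *Let $X$ be a compact smooth manifold with boundary, and consider a smooth vector bundle of rank $\dim X$ over $X$. Let $s_t$, $t\in[0,1]$, be a homotopy of continuous sections, none of which vanishes on $\partial X$. If $s_0$ is smooth and has an odd number of zeros, all nondegenerate, then $s_1$ has a zero.*

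It yields a common extension of the theorems of Brouwer and Borsuk–Ulam.

**Lemma 1.** *Let $\mathcal Z\subset\mathbb R^N$ be non-empty, compact and convex. Let $T:\mathcal Z\times S^N\to\mathcal Z$ and $G:\mathcal Z\times S^N\to\mathbb R^N$ be continuous, with $T(z,-x)=T(z,x)$ and $G(z,-x)=-G(z,x)$. Then $T(z,x)=z$ and $G(z,x)=0$ for some $(z,x)$.*

*Proof.* Take a closed ball $B$ that contains $\mathcal Z$ in its interior, and extend $T$ and $G$ to $B\times S^N$ by replacing $z$ with $P_{\mathcal Z}(z)$. Pairs of maps $B\times S^N\to\mathbb R^N$, the first even and the second odd in $x$, are the sections of a vector bundle of rank $2N$ over $X=B\times\mathbb{RP}^N$. Fix $z^\circ\in\mathcal Z$ and set
$$s_t(z,x)=\big(z-(1-t)z^\circ-tT(z,x),\ (1-t)(x_1,\dots,x_N)+tG(z,x)\big).$$
The first component is nonzero for $z\in\partial B$, because $(1-t)z^\circ+tT(z,x)\in\mathcal Z$. The only zero of $s_0$ in $X$ is $(z^\circ,\pm(1,0,\dots,0))$, and it is nondegenerate. By Theorem 1, $s_1$ has a zero. There, $z=T(z,x)\in\mathcal Z$. ∎

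The next lemma supplies the noise vectors.

**Lemma 2.** *For $N<n$ and $\sigma>0$, there is a continuous odd map $\varphi:S^N\to[-\sigma,\sigma]^n$ such that every $\varphi(x)$ has at least $n-N$ entries of modulus $\sigma$.*

*Proof.* The polynomial $q_x(t)=\sum_{j=0}^Nx_jt^j$ has at most $N$ roots. Hence the $(N+1)$-th smallest of $|q_x(1)|,\dots,|q_x(n)|$ is positive. It is continuous in $x$, so it has a minimum $c>0$ on $S^N$. Let $\varphi_i(x)$ be the projection of $\sigma q_x(i)/c$ onto $[-\sigma,\sigma]$. ∎

## III. Problem Formulation & Main Results

We consider the plant of [1] with an unknown constant offset $w\in\mathcal W\subset\mathbb R^n$ and noisy measurements,
$$y_k=h(u_k)+w+\xi_k. \tag{1}$$
The $\xi_k$ are i.i.d. with an unknown law in $\mathcal N_\sigma$, the set of zero-mean laws on $[-\sigma,\sigma]^n$. This set includes zero noise, and it allows the entries of $\xi_k$ to be correlated. Given polyhedra $\mathcal U\subset\mathbb R^p$ and $\mathcal Y=\{y\mid Cy\le d\}$, the task is
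$$\underset{u\in\mathcal U}{\text{minimize}}\quad\Phi(u,h(u)+w)\qquad\text{subject to}\quad h(u)+w\in\mathcal Y. \tag{2}$$
Let $\mathcal K(w)$ be the set of first-order optimal (KKT) points of (2).

**Definition 1.** A *controller of order $N\geq1$* consists of a non-empty compact convex set $\mathcal Z\subset\mathbb R^N$ and continuous maps $F:\mathcal Z\times\mathbb R^n\to\mathcal Z$ and $\kappa:\mathcal Z\to\mathcal U$. It acts by
$$z_{k+1}=F(z_k,y_k),\qquad u_k=\kappa(z_k). \tag{3}$$

The maps may use full knowledge of $h,\Phi,\mathcal U,\mathcal Y,\mathcal W$ and $\sigma$. The scheme of [1] has this form with $N=p$, on the range of measurements for which its quadratic program is strictly feasible. Saddle-point schemes with clipped multipliers also have this form.

Our main result holds for every continuous plant.

**Theorem 2.** *Let $h$ be continuous, $w\in\mathbb R^n$ and $\sigma>0$. For every controller of order $N<n$, there are $z^\star\in\mathcal Z$ and $a\in[-\sigma,\sigma]^n$, with at least $n-N$ entries of modulus $\sigma$, such that $y^\star:=h(\kappa(z^\star))+w$ satisfies*
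$$F(z^\star,y^\star+a)=F(z^\star,y^\star-a)=z^\star. \tag{4}$$
*Thus the closed loop rests at $z^\star$ in three situations:*

- *offset $w+a$ and no noise;*
- *offset $w-a$ and no noise;*
- *offset $w$ and noise $\xi_k=\pm a$ with fair random signs.*

*In particular, suppose that $\mathcal Y$ is a box and that all noise-free equilibria with offsets in $w+[-\sigma,\sigma]^n$ have their outputs in $\mathcal Y$. Then at least $n-N$ entries of $y^\star$ are at distance at least $\sigma$ from their limits.*

To express this as a limit on optimization, define
$$\operatorname{err}(u,w):=\inf\{\|u-u'\|+\|w-w'\|_\infty \mid w'\in\mathcal W,\ u'\in\mathcal K(w')\}.$$
The offset is allowed to move because KKT points of a non-convex problem can disappear under small perturbations. The *minimax error of order $N$* is
$$E_N(\sigma):=\inf_{\text{controllers of order }N}\ \sup_{w\in\mathcal W,\ \nu\in\mathcal N_\sigma,\ z_0\in\mathcal Z}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\operatorname{err}(u_k,w),$$
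where $\nu$ is the noise law. It is non-increasing in $N$.

**Assumption 1.** The set $\mathcal U$ is compact, $\mathcal W$ is compact and convex, and $\nabla h$ and $\nabla\Phi$ are locally Lipschitz.

**Assumption 2.** There is $\eta>0$ such that, for all $u\in\mathcal U$ and $w\in\mathcal W$, some $u'\in\mathcal U$ satisfies
$$C\big(h(u)+w+\nabla h(u)(u'-u)\big)\le d-\eta\mathbf 1 .$$

In [1], the linearized constraints are assumed to be feasible and to satisfy the linear independence constraint qualification (LICQ). They are then strictly feasible, so by compactness Assumption 2 holds for all offsets near the nominal one.

**Assumption 3.** For some $w^\circ$ in the interior of $\mathcal W$, the output $h(u)+w^\circ$ is a vertex of $\mathcal Y$ for every $u\in\mathcal K(w^\circ)$.

This says that all outputs can matter at once. For example, let $h$ be affine, let $\Phi$ be a strictly convex function of $u$ with minimizer $u^\circ$ on $\mathcal U$, and let $y^\circ$ be a vertex of $\mathcal Y$. Then $w^\circ=y^\circ-h(u^\circ)$ qualifies whenever it is interior to $\mathcal W$.

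**Theorem 3.** *Under Assumptions 1 and 2, $E_p(0)=0$. Moreover, for every $\sigma>0$:*

1. *If Assumption 3 holds, then $E_N(\sigma)>0$ for all $N<n$.*
2. *If there is a continuous selection $\psi(w)\in\mathcal K(w)$ on $\mathcal W$, then $E_n(\sigma)=0$.*
3. *In all cases, $E_{n+p}(\sigma)=0$. This value is approached by the controller (6) below as its gain tends to zero. With gains $1/(k+1)$, its input converges almost surely to $\mathcal K(w)$ from every initial state.*

## IV. Proof of Theorems 2 and 3

### *A common equilibrium*

Take $\varphi$ from Lemma 2 and define
$$F_\pm(z,x):=F\big(z,h(\kappa(z))+w\pm\varphi(x)\big).$$
Since $\varphi$ is odd, replacing $x$ with $-x$ exchanges $F_+$ and $F_-$. Hence $T:=(F_++F_-)/2$ is even and $G:=F_+-F_-$ is odd. By convexity, $T$ takes values in $\mathcal Z$.

Lemma 1 gives $(z^\star,x)$ with $F_+(z^\star,x)=F_-(z^\star,x)=z^\star$. This is (4) with $a=\varphi(x)$. In each of the three situations, every measurement taken at $z^\star$ equals $y^\star+a$ or $y^\star-a$, so the state does not move.

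Under the final hypothesis of the theorem, both $y^\star+a$ and $y^\star-a$ lie in the box. Thus $y_i^\star$ is at least $|a_i|$ away from its limits. This proves Theorem 2. ∎

The proof uses only the steady-state map, so it also applies to dynamic plants. The signs may be arbitrary, so a ripple of period two has the same effect as coin flips. If the two noise-free closed-loop maps are contractions in a common metric, then the noisy loop converges to $z^\star$ from every initial state. Finally, the argument can be confined to any $m>N$ outputs by setting the other entries of $\varphi$ to zero.

### *Necessity of $n$ states*

The graph of $\mathcal K$ is closed by Lemma 3 below. Hence $\operatorname{err}$, which is continuous, vanishes exactly on this graph.

Suppose that $E_N(\sigma)=0$ for some $N<n$. Choose $s\in(0,\sigma]$ with $w^\circ+[-s,s]^n\subset\mathcal W$. Apply Theorem 2, with amplitude $s$, to a sequence of controllers whose errors tend to zero. We obtain inputs $u^j$ and vectors $a^j$ with $\|a^j\|_\infty=s$ such that
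$$\operatorname{err}(u^j,w^\circ)\to0,\qquad \operatorname{err}(u^j,w^\circ\pm a^j)\to0 .$$
A limit point $(u,a)$ satisfies $a\neq0$ and
$$u\in\mathcal K(w^\circ)\cap\mathcal K(w^\circ+a)\cap\mathcal K(w^\circ-a).$$
The vertex $h(u)+w^\circ$ is then the midpoint of two distinct points of $\mathcal Y$. This contradiction proves part 1 of Theorem 3.

### *Sufficiency of $n$ states*

For part 2, take $\mathcal Z=\mathcal W$, $\kappa=\psi$, a gain $\gamma\in(0,1]$, and
$$z^+=P_{\mathcal W}\big(z+\gamma(y-h(\psi(z))-z)\big). \tag{5}$$
The projection is non-expansive and fixes $w$, so
$$\mathbb E\|z_{k+1}-w\|^2\le(1-\gamma)^2\,\mathbb E\|z_k-w\|^2+\gamma^2n\sigma^2 .$$
Since $\operatorname{err}(u_k,w)\le\|z_k-w\|$, the error is at most $\sigma\sqrt{n\gamma}$. Now let $\gamma\to0$.

### *A controller for non-convex problems*

Let $\mathcal B$ be a compact box containing $h(\mathcal U)+\mathcal W$. Write
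$$H(u)^T=[\,I\ \ \nabla h(u)^T],\qquad \pi(y)=\max\{0,\max_i(C_iy-d_i)\}.$$
Let $D$ be the diameter of $\mathcal U$, and let $\Gamma$ bound $\|\nabla\Phi(u,v)H(u)\|$ on $\mathcal U\times\mathcal B$. Fix $\alpha>0$ and $\rho>\Gamma D/\eta$, and define
$$m(\delta;u,v):=\nabla\Phi(u,v)H(u)\delta+\rho\,\pi\big(v+\nabla h(u)\delta\big),$$
$$\delta(u,v):=\arg\min_{\delta\,:\,u+\delta\in\mathcal U}\ m(\delta;u,v)+\tfrac1{2\alpha}\|\delta\|^2 .$$
This is the step of [1] in the Euclidean metric, with the output constraints in penalty form. The minimizer is unique and $\mathcal U$ is compact, so $\delta$ is continuous.

For $\gamma\in(0,1]$, our controller has state $(u,v)\in\mathcal U\times\mathcal B$ and update
$$u^+=u+\gamma\,\delta(u,v),\qquad v^+=P_{\mathcal B}\big(v+\gamma\,(\nabla h(u)\delta(u,v)+y-v)\big). \tag{6}$$
It uses $\nabla h$ but never evaluates $h$.

**Lemma 3.** *For $u\in\mathcal U$ and $w\in\mathcal W$, we have $\delta(u,h(u)+w)=0$ if and only if $u\in\mathcal K(w)$.*

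*Proof.* Put $\bar y=h(u)+w$ and $g=C\bar y-d$. By convexity, the step vanishes if and only if some $\mu\ge0$ satisfies
$$\big(\nabla\Phi(u,\bar y)H(u)+\mu^TC\nabla h(u)\big)(u'-u)\ge0\quad\text{for all }u'\in\mathcal U, \tag{7}$$
together with the following conditions: $\mu_i>0$ only if $g_i=\pi(\bar y)$, and $\|\mu\|_1\le\rho$, with equality if $\pi(\bar y)>0$.

Consider any $\mu\ge0$ that satisfies (7) and $\mu^Tg\ge0$. Inserting the point $u'$ of Assumption 2 gives $0\le\Gamma D-\eta\|\mu\|_1$, so $\|\mu\|_1<\rho$.

If the step vanishes, this forces $\pi(\bar y)=0$, and $\mu$ is a KKT multiplier. Conversely, every KKT multiplier satisfies (7) and $\mu^Tg=0$. It therefore has $\|\mu\|_1<\rho$ and meets all the conditions above. ∎

### *Lyapunov function and convergence*

Let $\bar y_k=h(u_k)+w$, $e_k=v_k-\bar y_k$ and $\delta_k=\delta(u_k,v_k)$. We allow the gain $\gamma_k$ to vary. The letter $c$ denotes constants independent of the gains, the offset, the noise law and the initial state.

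The projection in (6) fixes $\bar y_{k+1}$, and $\nabla h$ is Lipschitz on $\mathcal U$. Thus
$$\|e_{k+1}\|\le\|(1-\gamma_k)e_k+\gamma_k\xi_k\|+c\gamma_k^2 .$$
All terms are bounded, and $\xi_k$ has zero mean and is independent of $e_k$. Hence
$$\mathbb E\|e_{k+1}\|^2\le(1-\gamma_k)^2\,\mathbb E\|e_k\|^2+c\gamma_k^2. \tag{8}$$

As in [1], we use an exact penalty function,
$$V(u):=\Phi(u,h(u)+w)+\rho\,\pi(h(u)+w).$$
Taylor's formula and the convexity of $m$ in $\delta$ give
$$V(u_{k+1})-V(u_k)\le\gamma_k\big[m(\delta_k;u_k,\bar y_k)-m(0;u_k,\bar y_k)\big]+c\gamma_k^2 .$$
Replacing $\bar y_k$ with $v_k$ changes the bracket by at most $c\|e_k\|$. After this replacement, the bracket is at most $-\|\delta_k\|^2/(2\alpha)$ by optimality of $\delta_k$. Therefore
$$V(u_{k+1})-V(u_k)\le-\tfrac{\gamma_k}{2\alpha}\|\delta_k\|^2+c\gamma_k\|e_k\|+c\gamma_k^2. \tag{9}$$

Define the residual
$$R(u,v,w):=\|\delta(u,v)\|^2+\|v-h(u)-w\|,$$
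and let $R_k=R(u_k,v_k,w)$. For a constant gain, (8), (9) and the boundedness of $V$ yield
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb ER_k\le c\sqrt\gamma .$$
The function $R$ is continuous on the compact set $\mathcal U\times\mathcal B\times\mathcal W$. By Lemma 3, it vanishes only where $\operatorname{err}$ does. So for each $\varepsilon>0$ there is $c_\varepsilon$ with $\operatorname{err}\le\varepsilon+c_\varepsilon R$. Letting $\gamma\to0$ and then $\varepsilon\to0$ gives $E_{n+p}(\sigma)=0$.

If $\sigma=0$, we drop the filter and use $v_k=P_{\mathcal B}(y_k)$. Then $e_k=0$, and the same argument gives $E_p(0)=0$.

For $\gamma_k=1/(k+1)$, multiplying (8) by $(k+1)^2$ and summing gives $\mathbb E\|e_k\|^2\le c/k$. With (9), it follows that $\sum_k\gamma_kR_k<\infty$ almost surely.

Suppose that $R_k\ge\varepsilon$ infinitely often. The state moves by at most $c\gamma_k$ per step, $R$ is uniformly continuous, and $\sum_k\gamma_k=\infty$. Each such index therefore starts a stretch on which $R\ge\varepsilon/2$ and whose gains sum to at least a fixed positive number. This contradicts summability. Thus $R_k\to0$, and every limit point of $u_k$ lies in $\mathcal K(w)$. This completes the proof of Theorem 3. ∎

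## V. An Exactly Solvable Example

Consider one input that raises $n$ outputs, such as a generator that raises the voltages on a feeder. The input should be as large as the limits permit:
$$h(u)=u\mathbf 1,\quad\Phi=-u,\quad\mathcal U=[-2,2],\quad\mathcal Y=\{y\le0\},\quad\mathcal W=[-1,1]^n. \tag{10}$$
Assumptions 1–3 hold, and the only KKT point is $u^\star(w)=-\max_iw_i$. This map is 1-Lipschitz in $\|\cdot\|_\infty$, so $\operatorname{err}(u,w)=|u-u^\star(w)|$.

**Theorem 4.** *For (10) and $0<\sigma\le1$,*
$$E_N(\sigma)=\begin{cases}\sigma/2,&1\le N<n,\\[2pt]0,&N\ge n.\end{cases}$$

*Proof.* The case $N\ge n$ is part 2 of Theorem 3.

For $N<n$, apply Theorem 2 with $w=0$. After a change of sign, some entry of $a$ equals $\sigma$. The same input $\kappa(z^\star)$ is held forever under the offset $0$, with optimum $0$, and under the offset $a$, with optimum $-\sigma$. One of the two errors is at least $\sigma/2$.

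For the upper bound, consider the controller of order one
$$u^+=P_{\mathcal U}\big(u-\gamma(\max_iy_i-\sigma/2)\big).$$
The random variable $M=\max_i(w+\xi)_i$ lies within $\sigma$ of $\max_iw_i$. By Jensen's inequality, $\mathbb EM\ge\max_iw_i$. Hence $\bar u=\sigma/2-\mathbb EM$ belongs to $\mathcal U$ and is within $\sigma/2$ of $u^\star(w)$. Moreover,
$$\mathbb E|u_{k+1}-\bar u|^2\le(1-\gamma)^2\,\mathbb E|u_k-\bar u|^2+\gamma^2\sigma^2 .$$
The error is therefore at most $\sigma/2+\sigma\sqrt\gamma$. Now let $\gamma\to0$. ∎

*The dual-free controller:* On (10), the scheme of [1] reads $u^+=u+\min\{\alpha,-\max_iy_i\}$. Let $n\geq2$, $w=0$ and $\xi_k=\pm\sigma(1,-1,0,\dots,0)$. For every step-size and every initial input, it stops at $-\sigma$ instead of $0$. By Theorem 4, adding up to $n-2$ states cannot bring its worst-case error below $\sigma/2$.

*Degeneracy is not the cause:* Restrict the offsets to those with pairwise distinct entries. Then LICQ holds, and exactly one constraint is active at the optimum. The minimax error for $N<n$ is still at least $\sigma/4$.

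To see this, apply Theorem 2 with amplitude $\sigma/2$ to an arbitrarily small $w$ with distinct entries, and choose the sign so that $\max_ia_i=\sigma/2$. For $\theta\in(0,1)$, biased coin flips between $w+a$ and $w-a$ represent the offset $w+\theta a$ with a noise law in $\mathcal N_\sigma$. This offset has distinct entries for all but finitely many $\theta$. The two optima differ by an amount arbitrarily close to $\sigma/2$ when $\theta$ is close to $1$.

## VI. Other Controllers and Noise Models

### *A. Time-varying controllers*

The restrictions in Definition 1 and the worst case over initial states matter. A controller with a clock and a prescribed initial state can average one output at a time and keep a running maximum. It then solves (10) under i.i.d. noise with a number of states independent of $n$.

Such a controller loses another guarantee of dual variables. Regard $\xi_k$ as an actual fluctuation of the output. As long as a dual variable, or virtual queue [19], stays bounded, its constraint holds on average for *every* fluctuation. The next theorem gives the price of this guarantee with fewer states.

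**Theorem 5.** *Consider (1) with $\mathcal Y=\{y\le d\}$, a fixed offset $w$ and $\sigma>0$. Let $z_{k+1}=F_k(z_k,y_k)\in\mathbb R^N$, $u_k=\kappa_k(z_k)$ be any deterministic controller with a fixed initial state, $1\le N<n$, and each $F_k$ continuous in $y$. Suppose that*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}y_{k,i}\le d_i\quad\text{for all }i$$
*for every sequence $\xi_k\in[-\sigma,\sigma]^n$. Then there are independent symmetric $\xi_k\in[-\sigma,\sigma]^n$, not necessarily identically distributed, such that almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\sum_{i=1}^n(d_i-y_{k,i})\ge\sigma(n-N).$$

*Proof.* We construct deterministic sequences $z_k$ and $a_k$. Given $z_k$, let $\bar y_k=h(\kappa_k(z_k))+w$. The Borsuk–Ulam theorem, which is Lemma 1 for a one-point set $\mathcal Z$, gives $a_k\in\varphi(S^N)$ with
$$F_k(z_k,\bar y_k+a_k)=F_k(z_k,\bar y_k-a_k)=:z_{k+1}.$$
Every choice of signs in $\xi_k=\pm a_k$ thus produces the same states.

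For each $i$, choose the signs that make $\xi_{k,i}=|a_{k,i}|$. The hypothesis gives
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\big(\bar y_{k,i}+|a_{k,i}|\big)\le d_i .$$
Summing over $i$ and using $\|a_k\|_1\ge\sigma(n-N)$ proves the claim with $\bar y_k$ in place of $y_k$. With independent fair signs, the average of $y_k-\bar y_k$ tends to zero almost surely. ∎

The constant cannot be improved. Take $h(u)=u$ and a large input set. Use the integrators $u_i^+=u_i-(y_i-d_i)$ for $i\le N$, and set $u_i=d_i-w_i-\sigma$ for $i>N$. The average constraints then hold, and the total average slack under independent zero-mean fluctuations is exactly $\sigma(n-N)$.

### *B. Known Gaussian noise*

The noise in Theorem 2 is chosen after the controller. Suppose instead that it is known to be Gaussian with covariance $\sigma^2I$, so that the designer can compensate for its bias. We show that a dual-free low-gain controller then pays in speed.

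Consider (10) with $n=2$ and $0<\sigma\le1/2$. Let
$$u^+=P_{\mathcal U}(u+\gamma K(u,y)),$$
where $K$ is continuous and normalized by $|K(u,y)|\le1+\|y\|$. Its *mean dynamics* are
$$\dot u=\mathbb EK(u,u\mathbf 1+w+\xi),$$
with outward velocities set to zero at the ends of $\mathcal U$.

**Theorem 6.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\varepsilon\le\epsilon_0\sigma$, and suppose that, for every $w\in\mathcal W$, all equilibria of the mean dynamics lie within $\varepsilon$ of $u^\star(w)$. Then, for $w=0$, every solution starting at $|u|\ge3\varepsilon$ needs time at least*
$$\sigma\exp\!\big(c\ln^{3/2}(\sigma/\varepsilon)\big)$$
*to reach $|u|\le2\varepsilon$.*

This grows faster than every power of $1/\varepsilon$. In contrast, the two-state controller (5) has mean dynamics $\dot z=w-z$ and needs time $O(\ln(1/\varepsilon))$. The obstruction is an analytic counterpart of the difficulty of representing an intersection of two half-spaces by the sign of a polynomial [20], [21].

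*Proof.* Put $\epsilon=\varepsilon/\sigma$ and $L=\ln(1/\epsilon)$. The mean drift is continuous in $u$. It has no zero farther than $\varepsilon$ from $u^\star(w)$, and it points inward at both ends of $\mathcal U$. Hence it points toward $u^\star(w)$ whenever the error exceeds $\varepsilon$.

Fix $|u|\le1/2$ and define $f(x):=\mathbb EK(u,\sigma x+\xi)$ on $\mathbb R^2$. For $\|x\|\le1$, the offset $\sigma x-u\mathbf 1$ lies in $\mathcal W$. Therefore, on this disc,
$$f(x)<0\ \text{ if }\max_ix_i>\epsilon,\qquad f(x)>0\ \text{ if }\max_ix_i<-\epsilon. \tag{11}$$

With $\zeta$ standard Gaussian,
$$f(x)=\mathbb E\big[K(u,\sigma\zeta)\,e^{x^T\zeta-\|x\|^2/2}\big].$$
Expanding the exponential in Hermite polynomials gives $f=\sum_jf_j$, where $f_j$ is a homogeneous polynomial of degree $j$. By the Cauchy–Schwarz inequality,
$$b_j:=\max_{\|x\|=1}|f_j(x)|\le2/\sqrt{j!}.$$
By (11), not all $b_j$ vanish.

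Let $r\in[4\epsilon,1]$ and $x=r(\cos t,\sin t)$. We apply (11) on two arcs.

- For $t\in[\pi/12,5\pi/12]$, the values $f(x)$ and $f(-x)$ have opposite signs. The even part of $f$ is then at most the odd part in modulus.
- For $t\in[7\pi/12,11\pi/12]$, they have the same sign. The odd part is then at most the even part in modulus.

For each $j$, it follows that $|f_j(x)|\le\sum_{i\ne j}b_ir^i$ on one of the two arcs.

Turán's lemma [22] provides an absolute constant $c_0\ge2$ with the following property. For any sum of $j+1$ exponentials with real frequencies, the maximum modulus on $[0,2\pi]$ is at most $c_0^j$ times that on any subinterval of length $\pi/3$. The function $f_j(\cos t,\sin t)$ is such a sum. Hence
$$b_jr^j\le c_0^j\sum_{i\ne j}b_ir^i\qquad\text{for all }j\text{ and }r\in[4\epsilon,1]. \tag{12}$$

Let $J(r)$ be the largest index maximizing $b_ir^i$. It is non-decreasing in $r$. Suppose that $J(r/\lambda)=J(\lambda r)=j$ for $\lambda=4c_0^j$. Then $b_ir^i\le\lambda^{-|i-j|}b_jr^j$ for all $i$. The right-hand side of (12) is thus at most $\frac23b_jr^j$, a contradiction.

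So, within $[4\epsilon,\sqrt\epsilon]$, the function $J$ takes the value $j$ on an interval of logarithmic length at most $2\ln(4c_0^j)$. Writing $J^\star=J(\sqrt\epsilon)$, we obtain
$$L/2-\ln4\le2(J^\star+1)\ln\big(4c_0^{J^\star}\big).$$
For small $\epsilon_0$, this gives $J^\star\ge c_1\sqrt L$ with an absolute constant $c_1>0$.

For all $i$, we have $b_i\epsilon^{i/2}\le2\epsilon^{J^\star/2}$. Consequently,
$$|f(x)|\le4\exp(-c_1L^{3/2}/2)\qquad\text{for }\|x\|\le\sqrt\epsilon/2 .$$
For $w=0$ and $|u|\le3\varepsilon$, the drift is $f(u\mathbf 1/\sigma)$, and this bound applies. Crossing an interval of length $\varepsilon$ therefore takes time at least $\frac\sigma4\exp(c_1L^{3/2}/2-L)$. The claim follows for small $\epsilon_0$. ∎

## VII. Conclusions

With exact measurements and strictly feasible linearized constraints, the $p$ inputs are all the memory that feedback optimization needs. Under noise of unknown law, continuous time-invariant controllers on compact convex state spaces need $n$ states to be accurate from all initial states, if the optimal output can be a vertex. On the benchmark, the threshold is abrupt: orders $1$ through $n-1$ have the same minimax error.

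Several questions remain open. Theorem 2 uses noise that is correlated across sensors, and we do not know the threshold for independent sensors with unknown laws. Our lower bounds do not cover randomized controllers. For non-convex problems that satisfy Assumptions 1–3 but have no continuous selection of KKT points, we only locate the minimal order between $n$ and $n+p$.

## Appendix

We show that an exact low-gain controller must contain the update of a dual variable. The argument adapts the moment arguments of [11], [12].

Consider $z^+=P_{\mathcal Z}(z+\gamma K(z,y))$ and $u=\kappa(z)$, with $K$ continuous. For an offset $w$ and a noise law $\nu$, let
$$\bar K(z):=\mathbb E_\nu K(z,h(\kappa(z))+w+\xi).$$
Call $z$ a *mean equilibrium* if $z=P_{\mathcal Z}(z+\bar K(z))$.

**Lemma 4.** *Suppose that every mean equilibrium, for every $w\in\mathcal W$ and $\nu\in\mathcal N_\sigma$, has its output in $\mathcal Y$. Let $z^\star$ be a mean equilibrium for an interior offset $w$ and the uniform law on $Q=[-\sigma/2,\sigma/2]^n$. Put $y^\star=h(\kappa(z^\star))+w$. For each constraint $i$ active at $y^\star$, there is $c_i\in\mathbb R^N$ such that*
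$$c_i^T\big(K(z^\star,y)-\bar K(z^\star)\big)=C_iy-d_i\qquad\text{for all }y\in y^\star+Q .$$

*Proof.* In $L^2$ of the uniform law, project $\xi\mapsto C_i\xi$ onto the span of the constant $1$ and the entries of $K(z^\star,y^\star+\xi)$. Call the residual $\chi$. It is continuous on $Q$.

Suppose that $\chi\neq0$. For small $t>0$, the density $1+t\chi$ defines a probability law with the same mean drift at $z^\star$. Its mean $b$ satisfies $C_ib=t\,\mathbb E\chi^2>0$ and $w+b\in\mathcal W$. After centering, this law belongs to $\mathcal N_\sigma$. Thus $z^\star$ is a mean equilibrium for the offset $w+b$, and its output $y^\star+b$ violates constraint $i$. This is a contradiction.

Hence $C_i\xi$ equals $c_i^TK(z^\star,y^\star+\xi)$ plus a constant, for some $c_i$. Taking expectations identifies the constant as $-c_i^T\bar K(z^\star)$. Since $C_iy^\star=d_i$, the claim follows. ∎

If $z^\star$ is interior to $\mathcal Z$, then $\bar K(z^\star)=0$. At that state and before projection, the coordinate $c_i^Tz$ is incremented by exactly $\gamma(C_iy-d_i)$, which is the dual ascent step.
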